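# Boosted Forests Without Noise-Free Residuals; A Central Limit Theorem and a Corrected Variance Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-step boosted forest adds to a random forest a second forest fitted to its residuals. Ghosal and Hooker proved that it is asymptotically normal, assuming that the sampling error of the first forest has a negligible effect on the second. We prove a central limit theorem without that assumption. It holds at every test point, for honest trees whose splits adapt to the responses in the first stage and to the actual residuals in the second. Both stages use the same data, and subsamples may be as large as $n$ divided by a power of $\log n$. The result covers greedy extremely randomised trees, and exhaustive CART search with a vanishing random perturbation of the scores. No Lindeberg or non-degeneracy condition is assumed. We give a consistent variance estimate, which yields confidence intervals for the regression function when leaves are small enough. Two examples complete the analysis. In the first, the earlier assumption fails and leads to a variance four times too large. In the second, honest trees with an unstable splitting rule give a boosted forest with a non-normal limit.

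## 1 Introduction

A simple way to reduce the bias of a random forest $\hat F^{(0)}$ is to fit a second forest $\hat F^{(1)}$ to its residuals and report the sum $\hat F$ [Breiman 2001; Zhang and Lu 2012]. Ghosal and Hooker (2020) named this the *one-step boosted forest* and documented its good predictive performance. Building on Mentch and Hooker (2016) and Wager and Athey (2018), they also gave it a central limit theorem and a variance estimate.

Every residual depends on the whole dataset, so the second forest is not a U-statistic. Ghosal and Hooker therefore replace it by the forest $\check F^{(1)}$ that would be obtained if the residuals were computed from the function $\mathbb E\hat F^{(0)}$. Their Condition 1 assumes that

$$\frac{\hat F^{(1)}(x)-\check F^{(1)}(x)}{\sqrt{\operatorname{var}\hat F^{(1)}(x)}}\xrightarrow{p}0. \tag{GH}$$

They support (GH) by a kernel analogy and a simulation, and caution that it may not hold for all trees. It remains an assumption in later work [Ghosal and Hooker 2021; Ghosal, Zhou and Hooker 2022].

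In this paper we analyse the forest fitted to the actual residuals. First-stage noise reaches the second stage in two ways. It enters the leaf averages, which changes the variance. It also enters the splits, which undermines honesty: the residuals that choose a partition contain information about the responses later averaged over it.

We keep the first effect in the variance formula. For the second, we show that a small perturbation of the responses barely changes the distribution of the second-stage leaf containing $x$. Concentration of measure then shows that this distribution is almost determined by the responses that carry little weight in the prediction. Conditioning on those responses leaves a sum of independent variables.

We define the estimator in §2. Our conditions are in §3.1, the central limit theorem in §3.2 and the variance estimate in §3.3. In §4 we give the two examples and compare with the literature. Proofs are in the appendices.

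## 2 Defining Honest Boosted Forests

The data $(X_i,Y_i)$, $i\in[n]$, are i.i.d., with $X_i\in[0,1]^d$ and $Y_i=F(X_i)+\epsilon_i$. The dimension $d$ is fixed. We write $Y$, $\epsilon$ and $\mathbf F$ for the vectors with entries $Y_i$, $\epsilon_i$ and $F(X_i)$.

For $K\subseteq[n]$ and an axis-parallel rectangle $R$, let $K(R)=\{i\in K:X_i\in R\}$ and $n(R)=|[n](R)|$. Let $u_K\in\mathbb R^n$ be the uniform probability vector on $K$, with $u_\emptyset=0$, and put $u_R=u_{[n](R)}$.

**Trees.** Fix $\alpha\in(0,1/3]$ and integers $12\le m<k\le n/2$. A tree fitted to labels $y\in\mathbb R^n$ draws disjoint sets $I,J\subset[n]$ of size $k$ uniformly at random. It builds its partition from $(X_j,y_j)_{j\in J}$ and independent random seeds. A node containing $s$ points of $J$ is a leaf if $s\le m$. Otherwise it is cut along one coordinate, leaving at least $\alpha s$ of these points on each side.

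If $R(z;y)$ is the leaf containing $z$, the tree predicts

$$T(z;y)=\langle w(z;y),y\rangle,\qquad w(z;y)=u_{I(R(z;y))}.$$

The number of leaves is of order $N:=k/m$. We use $\mathbb P_*$ and $\mathbb E_*$ for the randomness of one tree, with covariates and labels fixed. Superscripts indicate the stage, and the two stages may use different splitting rules.

**Forests.** The first stage has $B$ independent trees with labels $Y$. Let $W(z)$ be the average of their weight vectors at $z$, so that $\hat F^{(0)}(z)=\langle W(z),Y\rangle$. The residuals are

$$e_j=Y_j-\langle W_j,Y\rangle .$$

For *inbag* residuals, $W_j=W(X_j)$. For *out-of-bag* residuals, $W_j$ is the corresponding average over trees with $j\notin I\cup J$, or zero if there are none. We allow both.

The second stage has $B$ new trees with labels $e$ and independently drawn subsamples. This is Variant II of Ghosal and Hooker, the one they favour. Let $v$ be the average of these trees' weight vectors at the test point $x$. The boosted forest is

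$$\hat F(x)=\langle W(x),Y\rangle+\langle v,e\rangle=\langle\ell,Y\rangle,\qquad \ell=W(x)+v-\sum_{j=1}^n v_jW_j. \tag{2.1}$$

Each of the three terms of $\ell$ depends on $Y$.

## 3 Analysing Honest Boosted Forests

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $o(n^{-a})$ for every $a$. Tuning parameters may depend on $n$.

**Condition 1.** The law $\mu$ of $X_1$ has a density between $c_0$ and $1/c_0$ on $[0,1]^d$, for some $c_0>0$. The function $F$ is Lipschitz. Further, $\mathbb E[\epsilon_1\mid X_1]=0$, $\sigma^2(X_1):=\mathbb E[\epsilon_1^2\mid X_1]\ge c_0$ and $\mathbb E[e^{c_0|\epsilon_1|}\mid X_1]\le2$.

The noise may be heteroscedastic or discrete.

### 3.1 Stable Splitting Rules

Consider a node with $s$ points of $J$. Order them by coordinate $p$ and let $\Sigma_r$ be the sum of the first $r$ labels. For an *admissible rank* $\alpha s\le r\le(1-\alpha)s$, define the score

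$$G_{p,r}=\frac{|\Sigma_r-(r/s)\Sigma_s|}{g_r},\qquad g_r=\sqrt{r(s-r)/s}.$$

Then $G_{p,r}^2$ is the CART criterion, the reduction in the sum of squares from cutting midway between points $r$ and $r+1$. Our two main examples are the following.

* **Rule E.** Draw a list of at most $q$ coordinates, repeats allowed, independently of the data. For each entry draw an independent uniform admissible rank. Use the candidate with the highest score, breaking ties by list order. This is the rule of Geurts, Ernst and Wehenkel (2006), on the rank scale and with balanced cuts.
* **Rule C.** Draw a set of coordinates independently of the data. Over these coordinates and all admissible ranks, maximise $G_{p,r}+\tau\zeta_{p,r}$, where the $\zeta_{p,r}$ are independent standard Gumbel variables and $0<\tau\le1$. Related randomisations appear in Dombry and Duchamps (2026) and Bakshi et al. (2024). The scores fluctuate on the unit scale, and we shall allow $\tau\to0$ polynomially fast.

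Call a rule *local* if each cut depends only on the node, the pairs $(X_j,y_j)$ of $J$ in it, and a seed attached to its position in the tree. Seeds at different positions are independent. We measure how crowded the scores in a node are by

$$\chi(y)=\max\Big\{1,\ s^{-1/2}\max_p\sup_{z\in\mathbb R}\#\{r:\ z\le G_{p,r}\le z+s^{-1/2}\}\Big\}.$$

Lemma 4 will show that $\chi$ is at most a power of $\log n$.

A local rule is *$\Lambda$-stable*, where $\Lambda\ge1$, if for every node with $s>m$ points and all labels $y,y'\in\mathbb R^s$, using the same seed gives

$$\mathbb P(\text{the cuts for }y\text{ and }y'\text{ differ})\le\frac{\Lambda\,\chi(y)\,(1+\|y-y'\|_1)}{\sqrt s}. \tag{3.1}$$

**Condition 2.** The first-stage rule is $\Lambda_0$-stable and the second-stage rule is $\Lambda_1$-stable.

This concerns the algorithm at a single node, and can be checked without reference to the data distribution.

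**Lemma 1.** *Rule E is $(16q/\alpha)$-stable and Rule C is $2/(\alpha\tau)$-stable. A local rule that ignores the labels is $1$-stable, and every local rule is $\sqrt k$-stable.*

We also need the first-stage leaves to shrink.

**Condition 3.** For a sequence $\omega_n\to0$, w.o.p. $\mathbb E_*\operatorname{diam}R^{(0)}(z;Y)\le\omega_n$ for all $z\in\{x,X_1,\dots,X_n\}$.

Finally we restrict the tuning parameters. Here $A=A(d)$ is a sufficiently large constant depending only on $d$, chosen in §B.2.

**Condition 4.**

$$\delta_n:=\Lambda_0\Lambda_1\sqrt{\frac{km}{n}}+\frac{\Lambda_1}{\sqrt m}+\Lambda_1\sqrt{\frac kB}+\sqrt{\frac{n}{NB}}\le(\log n)^{-A}.$$

For bounded $\Lambda_0$ and $\Lambda_1$, both $m$ and $n/k$ may be powers of $\log n$. Condition 3 follows from the usual random-split assumption.

**Lemma 2.** *Assume Conditions 1 and 4 and a local first-stage rule. Suppose that at every node, for each coordinate, the seed forces a cut along that coordinate with probability at least $p_0>0$. Then Condition 3 holds with $\omega_n=CN^{-\kappa}$, where $\kappa=\log(1-p_0\alpha c_0^2/4)/\log\alpha$.*

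### 3.2 Asymptotic Normality

Define

$$\bar F(x)=\langle\ell,\mathbf F\rangle,\qquad V(x)=\sum_{i=1}^n\ell_i^2\,\sigma^2(X_i).$$

Thus $\bar F(x)$ is the prediction that the fitted partitions would give from noiseless responses. Both quantities are random.

**Theorem 1.** *Assume Conditions 1–4. For every $x\in[0,1]^d$, with inbag or out-of-bag residuals, the following hold.*

*(i) For some constants $c,C>0$, w.o.p.*

$$\frac{cN}{n(\log n)^{d-1}}\le V(x)\le\frac{CN}{n}.$$

*(ii)*

$$\frac{\hat F(x)-\bar F(x)}{\sqrt{V(x)}}\xrightarrow{\mathscr D}\mathcal N(0,1).$$

*(iii) If $\omega_n(\log n)^{(d-1)/2}=o(\sqrt{N/n})$, then $\bar F(x)$ in (ii) may be replaced by $F(x)$ or by $\mathbb E\hat F(x)$.*

### 3.3 Variance Estimation

We estimate $V(x)$ by

$$\hat V(x)=\sum_{i=1}^n\ell_i^2e_i^2. \tag{3.2}$$

**Theorem 2.** *Under Conditions 1–4, $\hat V(x)/V(x)\xrightarrow{p}1$.*

Substituting Lemmas 1 and 2 into these theorems leaves no condition on the fitted forests to be checked.

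**Corollary 1.** *Assume Condition 1. Let each stage use Rule E or Rule C, and in the first stage let each coordinate be the only one drawn with probability at least $p_0>0$. Take $k\asymp n^\beta$, $m\asymp n^\gamma$ and $B\ge n$, where $0<\beta<1$ and $0<\gamma<\min(\beta,1-\beta)$. Let $q$ and $1/\tau$ be $O(n^\rho)$, with*

$$0\le\rho<\min\{\gamma/2,\ (1-\beta-\gamma)/4\}.$$

*Then $(\hat F(x)-\bar F(x))/\hat V(x)^{1/2}\xrightarrow{\mathscr D}\mathcal N(0,1)$ for every $x$. If also $\beta-\gamma>1/(1+2\kappa)$, the interval $\hat F(x)\pm\Phi^{-1}(0.975)\hat V(x)^{1/2}$ covers $F(x)$ with probability tending to $0.95$.*

### 3.4 The Complete Procedure

The estimate (3.2) needs no additional trees and no $n\times n$ matrix. Let $B_j$ be the number of first-stage trees used in $W_j$.

1. Fit both forests, and compute $e$, $W(x)$ and $v$.
2. Initialise $\ell=W(x)+v$.
3. In each leaf of each first-stage tree, sum $v_j/B_j$ over the points $j$ in that leaf whose residual uses the tree. Subtract this sum from $\ell$, in equal shares over the leaf's points in $I$, if it has any.
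4. Return $\langle\ell,Y\rangle$ and $\sum_i\ell_i^2e_i^2$.

## 4 Further Discussion

### 4.1 Two Examples

The last term in (2.1) cannot in general be discarded.

**Proposition 1.** *There is an example satisfying Conditions 1–4, with $n/B\to0$, in which (GH) fails and*

$$\frac{\hat F(x)-\mathbb E\hat F(x)}{\sqrt{\operatorname{var}(\hat F^{(0)}(x)+\check F^{(1)}(x))}}\xrightarrow{\mathscr D}\mathcal N(0,\tfrac14).$$

Nor are honesty, balanced cuts and shrinking leaves enough for normality.

**Theorem 3.** *For every $\beta\in(1/2,1)$ there is an example with $k\asymp n^\beta$ and trees as in §2 that satisfies Conditions 1 and 3, and satisfies Condition 4 with $\Lambda_0,\Lambda_1$ replaced by $1$, but for which*

$$\frac{\hat F(x)-F(x)}{t_n}\xrightarrow{\mathscr D}\xi+\mathbb 1\{\xi>0\}\frac{\xi'}{\sqrt2}.$$

*Here $t_n$ is deterministic and $\xi,\xi'$ are independent standard normal variables. This limit is not normal, although $\hat F^{(0)}(x)$ is asymptotically normal and $\bar F(x)=F(x)$ w.o.p. The conclusion of Theorem 1(ii) also fails.*

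### 4.2 Comparison with Earlier Results

Besides (GH), Theorem 1 of Ghosal and Hooker (2020) assumes a Lindeberg condition, a lower bound on the relative variance of the Hájek projection, and $n/B\to0$. We use none of these, and Condition 4 permits $B=o(n)$. Peng, Coleman and Mentch (2022) weaken the conditions on the projection and on $B$ for generalised U-statistics. Their results do not apply to a forest fitted to residuals from the full dataset.

Zhou and Hooker (2022) and Fang, Tan and Hooker (2025) prove central limit theorems for regularised tree boosting, with variances also expressed through weight vectors. They assume that the tree structures are independent of the responses used in the leaves, which excludes the dependence treated here. Dombry and Duchamps (2026) allow adaptive softmax splits. Their theorem concerns a different procedure, infinitesimal gradient boosting, and its $\sqrt n$ fluctuations around a population boosting path.

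For fixed linear smoothers, (2.1) is Tukey's twicing formula; see Bühlmann and Yu (2003) and Park, Lee and Ha (2009). Several of our tools also have earlier sources. The variance lower bound adapts Lin and Jeon (2006), and the approximation of leaves by a finite family of rectangles follows Wager and Walther (2015). Lemma 2 is the argument of Meinshausen (2006) and Wager and Athey (2018). The stability of Rule C is the standard property of the exponential mechanism [McSherry and Talwar 2007]. A different split-stability assumption is used by Li (2020) to study covariances within one forest.

### 4.3 Extensions and Limitations

For Rules E and C, Theorems 1 and 2 also hold when the stages share their subsamples (Variant I), provided $B\ge n^5$; see §B.6. We have not optimised this requirement.

Ghosal and Hooker's conditional theorem is stated for abstract tree kernels, whereas ours needs honest trees with leaves larger than a power of $\log n$. Unperturbed exhaustive CART is covered only in the first stage, through $\Lambda_0=\sqrt k$, which restricts $k$ to be below $\sqrt n$. Without the bias condition in Theorem 1(iii), our centring is $\bar F(x)$. We do not treat more than one boosting step.

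## 5 Conclusion

For honest trees with stable splits, the one-step boosted forest is asymptotically normal even though both stages adapt to the same responses. Its variance must account for the noise passed from one stage to the next, and (3.2) does so using only the fitted trees. Theorem 3 shows that an extension to further splitting rules must use more than their honesty and regularity.

## References

Bakshi, S., Huang, Y., Panigrahi, S. and Dempsey, W. (2024). Inference with randomized regression trees. arXiv:2412.20535.

Breiman, L. (2001). Random forests. *Machine Learning* 45.

Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: regression and classification. *JASA* 98.

Dombry, C. and Duchamps, J.-J. (2026). A functional central limit theorem for kernel gradient flow and infinitesimal gradient boosting. arXiv:2606.25494.

Fang, H., Tan, K. and Hooker, G. (2025). Statistical inference for gradient boosting regression. arXiv:2509.23127.

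Geurts, P., Ernst, D. and Wehenkel, L. (2006). Extremely randomized trees. *Machine Learning* 63.

Ghosal, I. and Hooker, G. (2020). Boosting random forests to reduce bias; one-step boosted forest and its variance estimate. *JCGS*; arXiv:1803.08000.

Ghosal, I. and Hooker, G. (2021). Generalised boosted forests. arXiv:2102.12561.

Ghosal, I., Zhou, Y. and Hooker, G. (2022). The infinitesimal jackknife and combinations of models. arXiv:2209.00147.

Li, K. (2020). Asymptotic normality for multivariate random forest estimators. arXiv:2012.03486.

Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. *JASA* 101.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

Meinshausen, N. (2006). Quantile regression forests. *JMLR* 7.

Mentch, L. and Hooker, G. (2016). Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. *JMLR* 17.

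Park, B. U., Lee, Y. K. and Ha, S. (2009). $L_2$ boosting in kernel regression. *Bernoulli* 15.

Peng, W., Coleman, T. and Mentch, L. (2022). Rates of convergence for random forests via generalized U-statistics. *Electronic Journal of Statistics* 16.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *JASA* 113.

Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.

Zhang, G. and Lu, Y. (2012). Bias-corrected random forests in regression. *Journal of Applied Statistics* 39.

Zhou, Y. and Hooker, G. (2022). Boulevard: regularized stochastic gradient boosted trees and their limiting distribution. *JMLR* 23.

## Appendix A. Exploring the Stability Condition

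### A.1 Conventions and Typical Samples

Put $\lambda=\log n$ and $t=\sqrt{N/n}$, and take $n$ large. Constants $c,C$ do not depend on $n$. We write $a\preceq b$ if $a\le C\lambda^{K_0}b$ for an absolute exponent $K_0$. In particular, this exponent does not depend on $A$ or on the parameter $\eta$ introduced below. Condition 4 gives

$$t\le\delta_n,\qquad k/n\le t\delta_n,\qquad B^{-1/2}\le t\delta_n,\qquad \min(m,n/k)\ge\delta_n^{-2}\ge\lambda^{2A}. \tag{A.1}$$

We use three standard facts, together with union bounds over polynomially many events.

* **(F1)** If an event holds w.o.p., then w.o.p. its conditional failure probability given any $\sigma$-field is at most $n^{-10}$. This is Markov's inequality.
* **(F2)** Given the covariates, a fixed vector $u$ satisfies $|\langle u,\epsilon\rangle|\le\lambda^2\|u\|_2$ w.o.p. This is Bernstein's inequality.
* **(F3)** An average of $L$ i.i.d. vectors of Hilbert norm at most $b$ is w.o.p. within $2\lambda b/\sqrt L$ of its mean. This follows from the variance bound and McDiarmid's inequality.

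Call $K\subseteq[n]$ *regular* if, for all rectangles $R$,

$$\big||K(R)|-|K|\mu(R)\big|\le\tfrac14|K|\mu(R)+\lambda^3.$$

Call $y\in\mathbb R^n$ *dispersed* if $\|y\|_\infty\le\lambda^3$ and its empirical variance is at least $c_0/4$ on every rectangle with $n(R)\ge\lambda^2$.

**Lemma 3.** *A set chosen independently of the data is regular w.o.p. Also, w.o.p.:*

*(a) $\|\epsilon\|_\infty\le\lambda^2$, and $|\sum_{X_i\in R}\epsilon_i|\le\lambda^2\sqrt{n(R)}$ for all rectangles $R$;*

*(b) both $\epsilon$ and $Y$ have empirical variance at least $c_0/3$ on every rectangle with $n(R)\ge\lambda^2$.*

*Proof.* For regularity, apply Bernstein's inequality to rectangles with corners on a grid of mesh $n^{-2}$. Any rectangle lies between two of these whose probabilities differ by $O(n^{-2})$.

Given the covariates, rectangles select at most $(n+1)^{2d}$ index sets, so (a) follows from (F2).

For (b), divide the $r$ points of a rectangle into $\lfloor r/2\rfloor$ pairs. For $y=\epsilon$ or $y=Y$, the centred sum of squares is at least the sum of $(y_i-y_j)^2/2$ over these pairs. The terms are independent and nonnegative, with means at least $c_0$ and bounded second moments. By the one-sided Bernstein inequality, their sum is below $c_0r/3$ with probability at most $e^{-cr}$. ∎

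From now on we condition on covariates with no ties in any coordinate, for which $[n]$ is regular and $\mathbb P_*(I\text{ or }J\text{ is irregular})\le n^{-10}$. By Lemma 3 and (F1), this holds w.o.p. Irregular subsamples contribute $O(n^{-8})$ to the $\mathbb E_*$-expectations below, and we absorb these contributions without further mention.

For regular $I$ and $J$, a node with $s$ points of $J$ has $s/2\le k\mu(R)\le2s$ and $n(R)\asymp sn/k$. In particular, every leaf satisfies

$$\alpha/2\le N\mu(R)\le2,\qquad |I(R)|\asymp m. \tag{A.2}$$

### A.2 Verifying the Conditions

*Proof of Lemma 1.* Since $g_r\ge\alpha\sqrt s$, replacing $y$ by $y'$ moves each score by at most $\theta=\|y-y'\|_1/(\alpha\sqrt s)$. The cut is therefore unchanged if the winner leads by more than $2\theta$.

For Rule E, condition on the list and on all ranks but one. The remaining candidate has at least $s/4$ admissible ranks. At most $(4\theta\sqrt s+1)\chi(y)\sqrt s$ of them give a score within $2\theta$ of the best other score. A union bound over the candidates gives (3.1) with $\Lambda=16q/\alpha$.

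For Rule C, index the candidates by $a$. By the Gumbel-max identity, candidate $a$ wins by more than $2\theta$ with probability

$$\frac{e^{(G_a-2\theta)/\tau}}{e^{(G_a-2\theta)/\tau}+\sum_{b\ne a}e^{G_b/\tau}}\ge e^{-2\theta/\tau}\frac{e^{G_a/\tau}}{\sum_be^{G_b/\tau}}.$$

Summing over $a$ shows that the cut changes with probability at most $2\theta/\tau$. The other two statements are immediate, since $s\le k$ and $\chi\ge1$. ∎

*Proof of Lemma 2.* For regular $J$, each child has at least a fraction $\alpha'=\alpha c_0^2/4$ of its parent's volume. A cut thus multiplies the corresponding side length by at most $1-\alpha'$. Every path has at least $\lfloor\log N/\log(1/\alpha)\rfloor$ cuts. At each of these, the conditional expectation of any given side length is multiplied by at most $1-p_0\alpha'$. Sum over the $d$ sides. ∎

### A.3 Scores Are Rarely Crowded

The next lemma uses only the randomness of subsampling, so it applies to residuals despite their dependence. Its uniformity over rectangles lets us apply it to adaptively chosen nodes.

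**Lemma 4.** *Let $y$ be dispersed. With $\mathbb P_*$-probability at least $1-2n^{-10}$, the sets $I,J$ are regular and $\chi(y_{J(R)})\le C\lambda^7$ for every rectangle with $|J(R)|>m$.*

*Proof.* Fix a rectangle and a coordinate, and list the sample points of the rectangle in the order of that coordinate. Let $j_1,\dots,j_s$ be those in $J$. Condition on $s$ and on $j_2,j_4,\dots$. The odd-numbered points are then independent, each uniform on the gap between its neighbours, or between its neighbour and an end of the list.

Call an odd index *free* if its gap contains at least $\lambda^2$ sample points. A gap is the set of sample points in a rectangle, so a free index $r$ has $\operatorname{var}(y_{j_r})\ge c_0/4$.

Let $M=\lceil\lambda^4\rceil$. If $J$ is regular, any $M$ consecutive indices include a free one. Indeed, they span a rectangle with $M$ points of $J$, hence with at least $Mn/(4k)$ sample points. Without a free index, this rectangle would have at most $M\lambda^2$ sample points, contrary to (A.1). The property that every $M$ consecutive indices include a free one is determined by our conditioning, so it suffices to work with conditionings that have it.

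The walk $\Sigma_r=y_{j_1}+\dots+y_{j_r}$ now has independent increments bounded by $\lambda^3$, and

$$\operatorname{var}(\Sigma_{r'}-\Sigma_r)\ge(c_0/4)\lfloor(r'-r)/M\rfloor .$$

By the Berry–Esseen theorem, $\Sigma_{r'}-\Sigma_r$ lies in a given interval of length $3$ with probability at most $C\lambda^5/\sqrt{r'-r}$. This bound is trivial when $r'-r<M$.

Fix intervals $U_r$ of length $3$, and call $r$ a visit if $\Sigma_r\in U_r$. Given the walk up to any time, the expected number of later visits is at most $M'=C\lambda^5\sqrt s$. By Markov's inequality, a further $\lceil2M'\rceil$ visits occur with conditional probability at most $1/2$. Iterating, as in Khas'minskii's lemma, there are at most $C\lambda^7\sqrt s$ visits except with probability $2^{-\lambda^2}$.

Finally, suppose $z\le G_{p,r}\le z+s^{-1/2}$. Since $g_r\le\sqrt s/2$, the sum $\Sigma_r$ is within $1/2$ of one of $r\Sigma_s/s\pm zg_r$. Both $|\Sigma_s/s|$ and $|z|$ are at most $n$. After rounding, $\Sigma_r$ is within $3/2$ of one of $r\theta_1\pm\theta_2g_r$, where $\theta_1,\theta_2\in[-n,n]\cap n^{-2}\mathbb Z$ do not depend on $r$. Take a union bound over these curves, the coordinates, and the index sets of rectangles. ∎

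### A.4 Passing a Perturbation Through the Two Stages

In the next two lemmas, the trees for $y$ and $y'$ use the same subsamples and seeds. Write $|g|_k=(\frac kn\sum_jg_j^2)^{1/2}$ for $g\in\mathbb R^n$.

**Lemma 5.** *Let $y$ be dispersed, let $\|y'\|_\infty\le\lambda^3$, and suppose $y=y'$ outside $H$. Put $\Delta_j=\mathbb E_*|T^{(0)}(X_j;y)-T^{(0)}(X_j;y')|$. Then*

$$|\Delta|_k\preceq\Lambda_0|H|k/n.$$

*Proof.* We may assume $H\neq\emptyset$. Let $g$ be the vector of differences between the two trees. By Minkowski's inequality it suffices to bound $\mathbb E_*|g|_k$. Fix $I,J$ as in Lemma 4.

Call a node *shared* if the trees make the same cuts on the path to it. The cube is partitioned into shared leaves and shared nodes at which the cuts differ. We bound $|g|_k$ by the sum of the norms of its restrictions to these pieces.

Consider a shared node $R$ with $s>m$ points of $J$, of which $h_R$ lie in $H$. If $h_R=0$ the cuts agree. Otherwise, given the earlier seeds, (3.1) shows that they differ with probability $\preceq\Lambda_0h_R/\sqrt s$. In that case the restriction of $g$ to $R$ has norm $\preceq\sqrt{k\,n(R)/n}\preceq\sqrt s$. The expected contribution of this node is therefore $\preceq\Lambda_0h_R$.

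Nodes at one depth are disjoint and the depth is at most $C\lambda$. These contributions thus total $\preceq\Lambda_0|H\cap J|$.

On a shared leaf, (A.2) gives $|g_j|\preceq|H\cap I(R)|/m$, so the restriction has norm $\preceq|H\cap I(R)|/\sqrt m$. The leaves contribute $\preceq|H\cap I|$ in total. Finally, $\mathbb E_*|H\cap(I\cup J)|=2|H|k/n$. ∎

**Lemma 6.** *For dispersed $y$, any $y'$ and any $H\subseteq[n]$,*

$$\mathbb P_*\big(R^{(1)}(x;y)\ne R^{(1)}(x;y')\big)\preceq\frac{|H|k}{n}+\frac{\Lambda_1}{\sqrt m}+\Lambda_1\big|(y-y')\mathbb 1_{H^c}\big|_k .$$

*Proof.* The set $J$ meets $H$ with probability at most $|H|k/n$. Otherwise, fix $I,J$ as in Lemma 4. By (3.1) and Cauchy–Schwarz, the paths to $x$ first separate at any given depth with probability

$$\preceq\Lambda_1\Big\{m^{-1/2}+\Big(\sum_{j\in J\setminus H}(y_j-y'_j)^2\Big)^{1/2}\Big\}.$$

Sum over at most $C\lambda$ depths, and average over $J$ using Jensen's inequality. ∎

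## Appendix B. Proofs

### B.1 Averaging Honest Trees

We measure weight vectors in the Hilbert norm

$$\|u\|_\epsilon^2=\|u\|_2^2+\langle u,\epsilon\rangle^2.$$

Let $\mathcal R$ be the class of rectangles with $\alpha/2\le N\mu(R)\le3$. On the event of Lemma 3,

$$\|u\|_\epsilon\preceq\|u\|_1\ \text{ for all }u,\qquad n(R)\asymp t^{-2}\ \text{ and }\ \|u_R\|_\epsilon\preceq t\ \text{ for }R\in\mathcal R. \tag{B.1}$$

Define

$$\bar W(z)=\mathbb E_*u_{R^{(0)}(z;Y)},\qquad \bar v=\mathbb E_*u_{R^{(1)}(x;e)},\qquad \Psi(u)=u-\sum_ju_j\bar W(X_j).$$

Then $\|\bar W(z)\|_\epsilon\preceq t$, and so

$$\|\Psi(u)\|_\epsilon\preceq\|u\|_\epsilon+t\|u\|_1. \tag{B.2}$$

Let $e^\infty_j(y)=y_j-\mathbb E_*T^{(0)}(X_j;y)$ be the residuals of an infinite forest. In the out-of-bag case, this expectation is conditional on $j\notin I\cup J$.

**Lemma 7.** *Assume Conditions 1 and 3 and (A.1); stability is not needed. W.o.p., for all $j$:*

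*(a) $\|W(x)-\bar W(x)\|_\epsilon+\|W_j-\bar W(X_j)\|_\epsilon\preceq t\delta_n$;*

*(b) $\|v-\bar v\|_\epsilon+\|\ell-\bar W(x)-\Psi(\bar v)\|_\epsilon\preceq t\delta_n$;*

*(c) $|\bar F(x)-F(x)|\le C(\omega_n+\lambda t\delta_n)$ and $\|e-\epsilon\|_\infty=o(1)$;*

*(d) $\|e-e^\infty(Y)\|_\infty\preceq B^{-1/2}$, and both $Y$ and $e^\infty(Y)$ are dispersed.*

*Proof.* Given $J$ and the seeds, the leaf $R=R(z;y)$ is fixed and $I$ is uniform in $J^c$. Given also that $I(R)$ is nonempty, the mean of $w(z;y)$ is $u_{[n](R)\setminus J}$. Its $\ell_1$ distance from $u_R$ is $2|J(R)|/n(R)$. By regularity, for either stage and all $z,y$,

$$\|\mathbb E_*w(z;y)-\mathbb E_*u_{R(z;y)}\|_1\le Ck/n. \tag{B.3}$$

(a) By (B.1), (B.3) and (F3), $\|W(z)-\bar W(z)\|_\epsilon\preceq B^{-1/2}+k/n$ for $z\in\{x,X_1,\dots,X_n\}$. Since $Bk/n\ge m$, w.o.p. at most a fraction $4k/n$ of the trees contain any given $j$. Hence

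$$\|W_j-W(X_j)\|_1\le8k/n. \tag{B.4}$$

Now use (A.1).

(b) By (a) and $\|v\|_1\le1$, we have $\|\ell-\bar W(x)-\Psi(v)\|_\epsilon\preceq t\delta_n$. Given the data and the first stage, each of $v$ and $\Psi(v)$ is an average of $B$ i.i.d. vectors of norm $\preceq1$. Apply (F3), followed by (B.1)–(B.3).

(c) A tree with a nonempty leaf satisfies $|\langle w(z),\mathbf F\rangle-F(z)|\le C\operatorname{diam}R(z)$. By Hoeffding's inequality, Condition 3 and (B.4), each bracket in

$$\bar F(x)-F(x)=\big[\langle W(x),\mathbf F\rangle-F(x)\big]+\sum_jv_j\big[F(X_j)-\langle W_j,\mathbf F\rangle\big]$$

is at most $C(\omega_n+\lambda t\delta_n)$ in absolute value. Further,

$$e_j-\epsilon_j=\big[F(X_j)-\langle W_j,\mathbf F\rangle\big]-\langle W_j,\epsilon\rangle,$$

and (a) gives $|\langle W_j,\epsilon\rangle|\preceq t$, which is $o(1)$ for large $A$.

(d) The first claim is Hoeffding's inequality. In the out-of-bag case, apply it conditionally on which trees omit $j$; w.o.p. at least $B/2$ do. It follows from (c) that $\|e^\infty(Y)-\epsilon\|_\infty=o(1)$, and Lemma 3 gives the second claim. ∎

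**Lemma 8.** *W.o.p., $\|\ell\|_2\ge ct\lambda^{-(d-1)/2}$.*

*Proof.* By (A.2), the leaf at $x$ of any tree with regular subsamples lies in

$$U_x=\Big\{z\in[0,1]^d:\ \prod_p|z_p-x_p|\le\frac{2}{c_0N}\Big\}.$$

This set has volume at most $C\lambda^{d-1}/N$, so w.o.p. it contains at most $C\lambda^{d-1}t^{-2}$ sample points.

By Markov's inequality, w.o.p. at least three quarters of the trees in each stage have regular subsamples. Then $W(x)$ and $v$ each put mass at least $3/4$ on the points of $U_x$. The nonnegative vector $\sum_jv_jW_j$ has total mass at most $1$. Thus $\sum_{X_i\in U_x}\ell_i\ge1/2$, and Cauchy–Schwarz completes the proof. ∎

### B.2 Separating the Weights from the Noise

**Lemma 9.** *Under Conditions 1–4 there are, on an enlarged probability space, a $\sigma$-field $\mathcal G$ containing the covariates, a $\mathcal G$-measurable set $S\subseteq[n]$, and a $\mathcal G$-measurable vector $\bar\ell$ supported on $S$, with the following properties.*

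*(a) Given $\mathcal G$, the variables $\epsilon_i$, $i\in S$, are independent, with their original conditional laws given $X_i$.*

*(b) We always have $\|\bar\ell\|_1\le n$. W.o.p., $\|\bar\ell\|_1\le C$, $\|\bar\ell\|_\infty\le Ct^2$ and $\|\ell-\bar\ell\|_\epsilon\le t\lambda^{-d}$.*

*Proof.* Let $\eta=\lambda^{-a}$ and $D=(\lambda/\eta)^{2d}$, where $a\ge1$ will depend only on $d$. Given $a$, choose $A$ so large that

$$\delta_n\le(\eta/D)^{3/2}. \tag{B.5}$$

We shall prove that $\|\ell-\bar\ell\|_\epsilon\preceq t\sqrt\eta$ w.o.p. The hidden exponent is absolute, so a large enough $a$ gives the stated bound.

**Step 1: rounding the second-stage leaf.** Let $R\ni x$ satisfy $\alpha/2\le N\mu(R)\le2$. Its side lengths lie in $[c/N,1]$. If side $p$ has length in $(2^{-i-1},2^{-i}]$, move its endpoints outwards to the grid $x_p+\eta2^{-i}\mathbb Z$. Do this for each $p$, intersect with the cube, and call the resulting closed rectangle $R^+$.

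There are at most $C\lambda/\eta^2$ possibilities for each side. The family $\mathcal R^+$ of all such $R^+$ therefore has at most $D$ members. Each side grows by a factor of at most $1+4\eta$, so $\mathcal R^+\subset\mathcal R$.

The set $R^+\setminus R$ is a disjoint union of at most $2d$ rectangles. By regularity these contain at most $C\eta t^{-2}$ sample points, since $\eta t^{-2}\ge\lambda^3$. Hence Lemma 3(a) gives

$$\|u_R-u_{R^+}\|_1\le C\eta,\qquad\|u_R-u_{R^+}\|_\epsilon\preceq t\sqrt\eta. \tag{B.6}$$

For $R\in\mathcal R^+$ and $y\in\mathbb R^n$, define

$$\pi_R(y)=\mathbb P_*\big(R^{(1)}(x;e^\infty(y))\text{ rounds to }R\big).$$

Apply Lemma 6 to the labels $e^\infty(Y)$ and $e$, with $H=\emptyset$. By Lemma 7(d), their leaves differ with probability $\preceq\Lambda_1/\sqrt m+\Lambda_1\sqrt{k/B}\le\delta_n$. Together with Lemma 7(b), (B.1), (B.2) and (B.6), this yields

$$\Big\|\ell-\sum_{R\in\mathcal R^+}\pi_R(Y)\{\bar W(x)+\Psi(u_R)\}\Big\|_\epsilon\preceq t\sqrt\eta. \tag{B.7}$$

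**Step 2: replacing the first stage by a few trees.** We use Maurey's sampling argument. Grow $L=\lceil1/\eta\rceil$ auxiliary first-stage partitions with labels $Y$, using fresh sets $J_1,\dots,J_L$ and fresh seeds. These sets are regular w.o.p. Let $R_b(z)$ be the leaves of the auxiliary partitions, and put

$$Q(z)=\frac1L\sum_{b=1}^Lu_{R_b(z)}.$$

By (B.1) and (F3), w.o.p. $\|Q(z)-\bar W(z)\|_\epsilon\preceq t\sqrt\eta$ for all $z\in\{x,X_1,\dots,X_n\}$. So (B.7) remains true with $\bar W(x)+\Psi(u_R)$ replaced by

$$\ell_R=Q(x)+u_R-\sum_j(u_R)_jQ(X_j).$$

We always have $\|\ell_R\|_1\le3$. W.o.p., $\ell_R$ is a combination of vectors $u_{R'}$, $R'\in\mathcal R$, whose absolute coefficients sum to at most $3$. Thus $\|\ell_R\|_\infty\le Ct^2$ and $\|\ell_R\|_\epsilon\preceq t$.

**Step 3: finding the responses that matter.** Put $J_*=\bigcup_bJ_b$. Let $\mathcal G_0$ be generated by the covariates, the auxiliary sets and seeds, and $Y_{J_*}$. Every $\ell_R$ is $\mathcal G_0$-measurable. Given $\mathcal G_0$, the responses outside $J_*$ are independent with their original conditional laws. Define

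$$S=\Big\{i\notin J_*:\ \max_{R\in\mathcal R^+}|\ell_{R,i}|>\eta t^2\Big\},\qquad\text{so that}\qquad|S|\le\frac{3D}{\eta t^2}.$$

Let $\ell_R^S$ be the restriction of $\ell_R$ to $S$. We bound the two parts that this discards.

* Each $u_{R'}$ with $R'\in\mathcal R$ puts mass at most $CLk/n$ on $J_*$, by regularity. The restriction of $\ell_R$ to $J_*$ therefore has $\|\cdot\|_\epsilon$-norm $\preceq Lk/n\le2t\delta_n/\eta\le2t\sqrt\eta$.
* The restriction to $(S\cup J_*)^c$ is $\mathcal G_0$-measurable and has squared Euclidean norm at most $3\eta t^2$. By (F2), conditionally on $\mathcal G_0$, its $\|\cdot\|_\epsilon$-norm is $\preceq t\sqrt\eta$ w.o.p.

Consequently, w.o.p.,

$$\Big\|\ell-\sum_R\pi_R(Y)\ell_R^S\Big\|_\epsilon\preceq t\sqrt\eta,\qquad\max_R\|\ell_R^S\|_\epsilon\preceq t. \tag{B.8}$$

Let $\mathcal G=\sigma(\mathcal G_0,Y_{S^c})$. Property (a) holds. It remains to remove the dependence of $\pi_R(Y)$ on $Y_S$.

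**Step 4: concentration of the leaf distribution.** Let $\mathcal Y$ be the set of $y$ such that both $y$ and $e^\infty(y)$ are dispersed. Put $h=\lambda\sqrt{|S|}$. Suppose that $y,y'\in\mathcal Y$ differ only on a set $H$ with $|H|\le h$.

For $j\notin H$ we have $|e_j^\infty(y)-e_j^\infty(y')|\le2\Delta_j$, in the notation of Lemma 5. The factor $2$ allows for the out-of-bag conditioning. Lemmas 5 and 6 give

$$|\pi_R(y)-\pi_R(y')|\preceq\frac{\Lambda_1}{\sqrt m}+\Lambda_0\Lambda_1\frac{hk}{n}\preceq\delta_n\sqrt{D/\eta}, \tag{B.9}$$

where we used $k/(nt)=\sqrt{km/n}$.

We now apply Proposition 2.1.1 of Talagrand (1995): for a product probability measure $\nu$ on $r$ coordinates and a measurable set $E$, the points at Hamming distance at least $h$ from $E$ have measure at most $e^{-h^2/r}/\nu(E)$.

Let $\bar\pi_R$ be a conditional median of $\pi_R(Y)$ given $\mathcal G$. By Lemma 7(d) and (F1), w.o.p. $\mathbb P(Y\in\mathcal Y\mid\mathcal G)\ge3/4$. Each of the sets

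$$\mathcal Y\cap\{\pi_R\le\bar\pi_R\},\qquad\mathcal Y\cap\{\pi_R\ge\bar\pi_R\}$$

then has conditional probability at least $1/4$. Apply Talagrand's inequality to the conditional law of $Y_S$, and take a union bound over $R$. W.o.p., $Y$ lies in $\mathcal Y$ and within Hamming distance $h$ of each of these sets. By (B.9) and (B.5),

$$\sum_R|\pi_R(Y)-\bar\pi_R|\preceq\delta_nD^{3/2}\eta^{-1/2}\le\eta. \tag{B.10}$$

Put $\bar\ell=\sum_R\bar\pi_R\ell_R^S$. This vector is $\mathcal G$-measurable and supported on $S$, and $\|\bar\ell\|_1\le3D\le n$. By (B.8) and (B.10), $\|\ell-\bar\ell\|_\epsilon\preceq t\sqrt\eta$ w.o.p. Also $\sum_R\bar\pi_R\le2$ w.o.p., which gives the other bounds in (b). ∎

### B.3 Normality and Consistency of the Variance Estimate

*Proof of Theorem 1.* Put $s_n^2=\sum_i\bar\ell_i^{\,2}\sigma^2(X_i)$. The function $\sigma^2$ is bounded above and away from zero. By Lemmas 8 and 9, w.o.p.

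$$ct\lambda^{-(d-1)/2}\le s_n\le Ct,\qquad\|\ell-\bar\ell\|_\epsilon=o(s_n). \tag{B.11}$$

It follows that $V(x)/s_n^2=1+o(1)$ w.o.p., which proves (i).

Given $\mathcal G$, the sum $\langle\bar\ell,\epsilon\rangle$ has independent centred terms and variance $s_n^2$. W.o.p., its Lyapunov ratio is at most

$$C\|\bar\ell\|_\infty/s_n\le Ct\lambda^{(d-1)/2}\to0.$$

The conditional Berry–Esseen theorem gives $\langle\bar\ell,\epsilon\rangle/s_n\xrightarrow{\mathscr D}\mathcal N(0,1)$. Since $\hat F(x)-\bar F(x)=\langle\ell,\epsilon\rangle$, part (ii) follows from (B.11).

Under the hypothesis of (iii), Lemmas 7(c) and 9 show that w.o.p.

$$\hat F(x)-F(x)-\langle\bar\ell,\epsilon\rangle=o(t\lambda^{-(d-1)/2}).$$

This allows centring at $F(x)$. The left side has a second moment bounded by a power of $n$, because $\|\ell\|_1\le3$ and $\|\bar\ell\|_1\le n$. Its expectation therefore obeys the same bound. As $\mathbb E\langle\bar\ell,\epsilon\rangle=0$, we may also centre at $\mathbb E\hat F(x)$. ∎

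*Proof of Theorem 2.* By the triangle inequality,

$$\Big|\hat V(x)^{1/2}-\Big(\sum_i\bar\ell_i^{\,2}\epsilon_i^2\Big)^{1/2}\Big|\le\|e\|_\infty\|\ell-\bar\ell\|_2+\|\bar\ell\|_2\|e-\epsilon\|_\infty .$$

The proof of Lemma 9 bounds the first term by $\preceq t\sqrt\eta$, since $\|e\|_\infty\preceq1$. We choose $a$ there large enough that this term, too, is at most $t\lambda^{-d}$. The second term is $o(s_n)$ by Lemma 7(c).

Given $\mathcal G$, the variable $s_n^{-2}\sum_i\bar\ell_i^{\,2}\epsilon_i^2$ has mean $1$ and variance at most $C\|\bar\ell\|_\infty^2/s_n^2$, which tends to zero w.o.p. Thus $\hat V(x)/s_n^2\xrightarrow{p}1$, and the result follows. ∎

### B.4 Failure of the Noise-Free Approximation

*Proof of Proposition 1.* Take $d=1$, uniform $X$, $F=0$, independent standard normal noise and $x=1/3$. Let $N\asymp n^{1/8}$ be a power of two, and take $m\asymp n^{1/4}$, $k=Nm$ and $B=n^2$. Use median cuts and inbag residuals. Conditions 1–4 hold by Lemmas 1 and 2.

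All weights are independent of $\epsilon$. Hence $\mathbb E\hat F^{(0)}=\mathbb E\hat F=0$ and $\check F^{(1)}(x)=\langle v,\epsilon\rangle$.

By Hoeffding's inequality, w.o.p. the $i$th cut point from the left is within $\lambda/\sqrt k=o(1/N)$ of $i/N$, for all $i$. Let $R_0$ be the dyadic interval of length $1/N$ containing $x$. Then $\|u_{R_0}\|_2\sim t$ w.o.p.

Call $z\in R_0$ interior if it is further than $\lambda/\sqrt k$ from the ends of $R_0$. The point $x$ is interior. By regularity, $\|\bar W(z)-u_{R_0}\|_2=o(t)$ uniformly over interior $z$, while $\|\bar W(z)\|_2\le Ct$ for all $z$. Moreover, $\bar v=\bar W(x)$ puts mass $1-o(1)$ on interior points, so $\|\Psi(\bar v)\|_2=o(t)$.

By Lemma 7, each of $W(x)$, $v$ and $\ell$ is w.o.p. within $o(t)$ of $u_{R_0}$ in Euclidean norm. These vectors are bounded, and so

$$\operatorname{var}\big(\hat F^{(0)}(x)+\check F^{(1)}(x)\big)\sim4t^2,\qquad\operatorname{var}\hat F^{(1)}(x)=\mathbb E\|\ell-W(x)\|_2^2=o(t^2).$$

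Both $\hat F(x)/t$ and $(\hat F^{(1)}(x)-\check F^{(1)}(x))/t$ converge to $\mathcal N(0,1)$. This proves the two claims. ∎

### B.5 A Boosted Forest with a Non-Normal Limit

*Proof of Theorem 3.* In this construction the first stage records the noise near $x$ in its cuts far from $x$, and the second stage recovers it from the residuals there.

**The model.** Choose $\gamma\in(0,1-\beta)$ small and $d\ge2$ large, so that

$$\beta-\tfrac12-\tfrac\gamma2-\tfrac{\beta-\gamma}{d}>0.$$

Let $X$ be uniform, let the noise be independent uniform signs, and let $F(z)=(z_1-\frac12)_+$. Fix $x$ with $x_1<1/2$. Take $B=n$ and inbag residuals.

Let $h$ be a negative power of two with $M:=2h^{-d}\asymp n^{\beta-\gamma}$. Put $m=\lceil3k/(2M)\rceil$ and $t_n=\sqrt{M/n}\asymp t$. Our choice of exponents gives

$$\frac{\lambda}{h\sqrt k}=o(t_n). \tag{B.12}$$

Every tree makes midpoint cuts down to the dyadic cubes of side $h$, and then halves each cube along coordinate 1 or 2. W.o.p., all these choices obey the balance and leaf-size requirements of §2. A tree whose subsample violates this uses median cuts instead, which has a negligible effect below. Conditions 1, 3 and 4 hold as stated, and $\bar F(x)=F(x)=0$ w.o.p.

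Let $R_0$ be the cube containing $x$, and $R_p$ its half containing $x$ after a cut along coordinate $p$. Put $\bar\epsilon=\langle u_{R_1},\epsilon\rangle$. Let $\Pi_p$ be the orthogonal projection of $\mathbb R^n$ that averages within the cells obtained by halving every cube along $p$.

**First stage.** Cubes in the left half $\{z_1<1/2\}$ are halved along coordinate 1. The tree picks $j\in J(R_1)$ uniformly. It halves all cubes in the right half along coordinate 1 if $Y_j=1$, and along coordinate 2 otherwise. By symmetry of the subsampling and Hoeffding's inequality, w.o.p. every $X_i$ in the right half has

$$e_i=Y_i-\frac{1+\bar\epsilon}{2}(\Pi_1Y)_i-\frac{1-\bar\epsilon}{2}(\Pi_2Y)_i+O(\lambda/\sqrt n).$$

Put $\psi_i=0$ on the left half. On the right half, put $\psi_i=1$ or $-1$ according as $X_i$ is above or below the midpoint of its cube in coordinate 1. Since $\Pi_1\psi=\psi$,

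$$\frac1n\langle\psi,e\rangle=\frac{1-\bar\epsilon}{2}\,\Gamma+O(\lambda/\sqrt n),\qquad\Gamma=\frac1n\langle\psi,Y-\Pi_2Y\rangle .$$

The quantity $n\Gamma$ is a sum of centred cross-products within cells, and changing one observation changes it by $O(1)$. By McDiarmid's inequality, $\Gamma=\mathbb E\Gamma+O(\lambda/\sqrt n)$ w.o.p. The covariance of $\psi$ and $Y$ in each right-half cell of $\Pi_2$ is $h/4$, so $\mathbb E\Gamma\sim h/8$.

**Second stage.** Each tree computes, from its own set $J$,

$$\hat g=1-\frac{2}{k\,\mathbb E\Gamma}\sum_{j\in J}\psi_je_j .$$

It halves every cube along coordinate 2 if $\hat g>0$, and along coordinate 1 otherwise. Hoeffding's inequality for sampling without replacement and (B.12) give $\hat g=\bar\epsilon+o(t_n)$ w.o.p. Also $\bar\epsilon/t_n\xrightarrow{\mathscr D}\mathcal N(0,1)$. Thus, on an event of probability tending to one, the leaf at $x$ is $R_2$ if $\bar\epsilon>0$ and $R_1$ otherwise, with $\mathbb P_*$-probability $1-O(n^{-10})$.

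**The limit.** Each of the four quarters of $R_0$ determined by the two cuts has $(1+o(1))t_n^{-2}/2$ points w.o.p. Lemma 7(b) therefore gives

$$\big\|\ell-u_{R_1}-\mathbb 1\{\bar\epsilon>0\}(u_{R_2}-\Pi_1u_{R_2})\big\|_\epsilon=o_p(t_n),\qquad\|u_{R_2}-\Pi_1u_{R_2}\|_2^2\sim t_n^2/2 .$$

The vectors $u_{R_1}$ and $u_{R_2}-\Pi_1u_{R_2}$ are orthogonal and depend only on the covariates. The bivariate central limit theorem gives the stated limit. By Lemma 7(a), $\hat F^{(0)}(x)/t_n\xrightarrow{\mathscr D}\xi$.

The limit of the boosted forest has mean zero and third moment $\frac32\mathbb E[\xi\mathbb 1\{\xi>0\}]>0$, so it is not normal. Finally, $V(x)/t_n^2=1+\frac12\mathbb 1\{\bar\epsilon>0\}+o_p(1)$. The statistic in Theorem 1(ii) thus has a limit with mean $(\sqrt{2/3}-1)/\sqrt{2\pi}\ne0$. ∎

### B.6 Shared Subsamples

Suppose the second stage uses Rule E or C, with $\Lambda_1$ as in Lemma 1, and reuses the first-stage subsamples with fresh seeds. Independence of the two stages was used only in Lemma 7(b), to compare $v$ with $\mathbb E_*w^{(1)}(x;e)$. We replace that step by a bound uniform in the labels.

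Fix the subsamples and seeds, and let $v(y)$ be the second-stage weights for labels $y$. A tree has depth at most $C\lambda$, so it has at most $n^C$ possible pairs of a node position and an index set. All comparisons of scores in the $B$ trees are then determined by the signs of at most $Bn^C$ affine functions of $y\in\mathbb R^n$. These functions have at most $(2Bn^C+1)^n$ sign patterns.

Apply symmetrisation, Massart's finite-class bound and McDiarmid's inequality to each of the $n$ coordinates of $v(y)$. W.o.p.,

$$\sup_y\|v(y)-\mathbb E_*w^{(1)}(x;y)\|_1\le Cn\sqrt{\frac{n\log(nB)}{B}} .$$

For $B\ge n^5$ the right side is $\preceq1/n\le t\delta_n$. Taking $y=e$ restores Lemma 7(b), and the proofs of Theorems 1 and 2 are otherwise unchanged. ∎
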